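# Neural frailty machines without a frailty family: Exact minimax rates and recovery of the hazard components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural frailty machine (NFM) of Wu et al. fits a frailty survival model with neural networks. For a one-parameter frailty family, $\beta$-smooth components and $d$ covariates, they proved the Hellinger rates $n^{-\beta/(2\beta+2d)}$ and $n^{-\beta/(2\beta+2d+2)}$, up to logarithms, for its two schemes. We obtain $n^{-\beta/(2\beta+d)}$ and $n^{-\beta/(2\beta+d+1)}$ with no logarithmic factor, and prove matching lower bounds. The frailty distribution may be left unspecified and needs no moment beyond the first. In the proportional scheme we also recover the hazard components in $L_2$, using a global stability inequality and a rank calibration. If the log baseline hazard is $\alpha$-smooth and the frailty distribution is unknown, the minimax rate for the covariate function is exactly $n^{-\alpha/(2\alpha+1)}+n^{-\beta/(2\beta+d)}$. Not knowing the frailty distribution therefore costs only a constant factor when $\alpha\ge\beta/d$.

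## 1 Introduction

Subjects with the same recorded covariates rarely face the same risk. Frailty models describe this through an unobserved multiplier $\omega$ in the hazard $\omega e^{\nu(t,Z)}$. Since frail subjects fail first, the hazard observed in the population differs from that of any individual. Estimating the distribution of survival times and estimating $\nu$ are thus different problems.

Wu et al. [1] proposed to fit $\nu$ by neural networks. Their proportional frailty (PF) scheme takes $\nu(t,z)=h(t)+m(z)$, and their fully neural (FN) scheme leaves $\nu$ unstructured. Their main theorems bound the Hellinger error by $\widetilde O_{\mathbb P}(n^{-\beta/(2\beta+2d)})$ and $\widetilde O_{\mathbb P}(n^{-\beta/(2\beta+2d+2)})$, respectively. These rates are not optimal. They also require a correctly specified one-parameter family for $\omega$, and they give no guarantee for $h$ or $m$.

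This paper addresses all three points. The contributions are the following.

- We prove the exact minimax Hellinger rates for both schemes (Theorems 4.6 and 4.10). They hold for the families of [1], and also when the frailty distribution is estimated nonparametrically.
- We prove that the Hellinger distance controls the $L_2$ errors of $h$ and $m$ linearly, up to a single power transformation (Theorem 4.7). The inequality is global. For $m$ it needs no smoothness and no assumption on the covariate distribution.
- We estimate the remaining power from the earliest failures. This gives the exact minimax $L_2$ rate when the baseline hazard, the covariate function and the frailty distribution are all nonparametric (Theorems 4.8 and 4.10).
- For the gamma, Box–Cox and IGG families used in [1], we show that the likelihood estimator itself recovers $\nu$ and the frailty parameter (Corollary 4.9).

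## 2 Related works

### 2.1 Rates for neural survival models

Minimax rates up to logarithms are known for the deep partially linear Cox model [2], and for a model with an unstructured neural log-hazard component [3]. The result closest to the PF scheme is that of Yin, Zhang and Yu [4]. They estimate the covariate function of a transformation model in $L_2$, within a factor $\log^2 n$ of the minimax rate. Their error distribution, which corresponds to the frailty distribution, is completely known. Wang et al. [5] allow an unknown error distribution, but their rates concern a rank risk, which is unchanged by increasing transformations of $m$. In regression, Nagler [6] removed the logarithmic factors for fully connected ReLU networks, and we use his approximation theorem.

Given these works, the better Hellinger exponent for a parametric family is to be expected. The main new content here is the treatment of an unspecified frailty, and above all the recovery of $h$ and $m$.

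### 2.2 Frailty with an unspecified distribution

The PF scheme is the mixed proportional hazards model of econometrics. Elbers and Ridder [7] proved its identifiability under a finite frailty mean, and Heckman and Singer [8] fitted the frailty distribution by nonparametric likelihood. Ridder [9] showed that, without such a restriction, the model is determined only up to a power transformation. Theorem 4.7 is a quantitative form of that statement.

For a linear index, Horowitz [10] first fits a transformation model and then estimates the missing power from short durations, using higher frailty moments. Ridder and Woutersen [11] observed that a baseline hazard that is finite and positive at zero also determines the power. For parametric baseline and regression functions, this was combined with linear rank estimation in [12]. Our calibration builds on these ideas. Transformation models with an unknown regression function were estimated in [13], with the scale fixed by a normalization. To our knowledge, the minimax rate for $m$ with all three components nonparametric has not been determined before.

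## 3 Methodology

### 3.1 The frailty framework

Let $\tilde T$ be the event time and $Z\in[-1,1]^d$ the covariate. A frailty $\omega\ge0$ independent of $Z$ gives the conditional cumulative hazard and hazard

$$
\Lambda(t|z)=G\Big(\int_0^t e^{\nu(w,z)}dw\Big),\qquad \lambda(t|z)=e^{\nu(t,z)}\,g\Big(\int_0^t e^{\nu(w,z)}dw\Big).\tag{1}
$$

Here $G(x)=-\log\mathbb E e^{-\omega x}$ is the frailty transform and $g=G'$. We treat $G$ as a parameter in a class $\mathcal G$. This may be a one-parameter family, or the nonparametric class

$$
\mathcal G_\kappa=\big\{x\mapsto-\log\mathbb Ee^{-\omega x}:\ \mathbb E\omega\le1/\kappa,\ \ \mathbb E[\omega e^{-\omega}]\ge\kappa\big\},\qquad 0<\kappa\le 1/4 .
$$

Every distribution with $0<\mathbb E\omega<\infty$ is covered for some $\kappa$. Discrete frailties, infinite variance and an atom at zero are allowed.

The parameter is $\phi=(\nu,G)$. In the PF scheme we write $\phi=(h,m,G)$ and $H(t)=\int_0^te^{h}$.

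### 3.2 Likelihood estimation under right censoring

The censoring time $C$ takes values in $[0,\tau]$ and is independent of $\tilde T$ given $Z$. We observe $n\ge2$ independent copies of $(T,\delta,Z)$, where $T=\tilde T\wedge C$ and $\delta=I(\tilde T\le C)$. As in [1], the objective is

$$
\mathcal L_n(\phi)=\frac1n\sum_{i=1}^n l_\phi(T_i,\delta_i,Z_i),\qquad l_\phi=\delta\log\lambda(T|Z)-\Lambda(T|Z).
$$

It is maximized jointly over the networks and over $G\in\mathcal G$.

### 3.3 Rank calibration in the PF scheme

For $s>0$, replacing $(H,m,G)$ by $(H^s,\,sm,\,x\mapsto G(x^{1/s}))$ leaves (1) unchanged. Only the behaviour near time zero distinguishes these representations, so we estimate $s$ separately.

Suppose that the true $h_0$ lies in a Hölder ball of order $\alpha$ and radius $M$, and put $k=\lceil\alpha\rceil-1$. Let

$$
\mathcal P=\Big\{t+\sum_{j=2}^{k+1}p_jt^j:\ |p_j|\le M_1\Big\}.
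$$

The constant $M_1$ is chosen so that, for every $h_0$ in the ball, $\mathcal P$ contains the Taylor polynomial $p_0$ of degree $k+1$ of $e^{-h_0(0)}H_0$ at zero. Fix $t_1\in(0,\tau]$ such that $1/2\le p'\le2$ on $[0,t_1]$ for all $p\in\mathcal P$. With $K$ from Condition 4.3 below, set

$$
\bar s=e^{4K},\qquad\Gamma=e^{\bar sM},\qquad b=\frac{t_1}{4\Gamma}\,n^{-1/(2\alpha+1)}.
$$

Take a pilot estimate $(\hat h,\hat m,\hat G)$ and an independent sample of size $n$. Put $V_i=\hat m(Z_i)$ and $X_i=e^{sV_i}p(T_i\wedge t_1)$, and form the Gehan-type statistic

$$
U(s,p,x)=\frac1{n(n-1)}\sum_{i\ne j}(V_i-V_j)\,\delta_i\,I(X_i\le X_j\wedge x).
$$

Its mean vanishes when the transformed event time is independent of $Z$. Let $(\hat s,\hat p)$ minimize $\sup_{0\le x\le b}|U(s,p,x)|$ over $[1/\bar s,\bar s]\times\mathcal P$. The minimum exists because the criterion takes finitely many values. The **calibrated estimates** are

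$$
\tilde m=\hat s\,\hat m,\qquad \tilde h=\hat h+(\hat s-1)\log\hat H .\tag{2}
$$

## 4 Statistical guarantees

**Proof strategy.** The argument in [1] bounds the Kullback–Leibler approximation error by the first power of a distance. We use a quadratic bound, which permits smaller networks. For recovery, we turn the closeness of two PF models into an approximate additive functional equation and show that its solutions are nearly affine. The rank statistic then estimates the slope.

For $\mu>0$, the ball $\mathcal W^\mu_M$ consists of the functions whose derivatives up to order $j=\lceil\mu\rceil-1$ are bounded by $M$, and whose derivatives of order $j$ are $(\mu-j)$-Hölder with constant $M$. For integer $\mu$ this is the ball of [1], up to a change of $M$.

**Condition 4.1 (True parameter).** We have $G_0\in\mathcal G$. In the PF scheme, $h_0\in\mathcal W^\alpha_M([0,\tau])$ and $m_0\in\mathcal W^\beta_M([-1,1]^d)$. In the FN scheme, $\nu_0\in\mathcal W_M^\beta([0,\tau]\times[-1,1]^d)$.

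**Condition 4.2 (Sieve space).** A component with smoothness $\mu$ and $D$ arguments is fitted over a class of functions bounded by $M$. This class approximates each element of $\mathcal W^\mu_M$ uniformly within $O(n^{-\mu/(2\mu+D)})$. It has a sup-norm $1/n$-net of log-cardinality $O(n^{D/(2\mu+D)})$.

**Condition 4.3 (Frailty transforms).** Let $B=\tau e^{2M}$. Each $G\in\mathcal G$ has the form $G(x)=\int_0^xg$, and for a constant $K$:

(a) the function $\gamma(y)=\log g(e^y)$ is bounded in absolute value by $K$ and is $K$-Lipschitz on $(-\infty,\log B]$;

(b) for $0<\eta\le1/2$, the set of functions $\log g$ contains an $\eta$-net, for the sup-norm over $\eta\le x\le B$, of log-cardinality at most $K\log^3(1/\eta)$.

Appendix A verifies Condition 4.2 for fully connected ReLU networks. It also verifies Condition 4.3 for $\mathcal G_\kappa$ and for the families admitted in [1]. The next two conditions are used only for recovery.

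**Condition 4.4 (Follow-up).** $\mathbb P(C=\tau\mid Z)\ge c_0>0$ almost surely.

**Condition 4.5 (Spread of the risk score).** For some $c_1>0$ and $v_0$, the law of $m_0(Z)$ dominates $c_1$ times Lebesgue measure on $[v_0,v_0+c_1]$.

Condition 4.5 holds whenever $m_0$ is Lipschitz and nonconstant and $Z$ has a density bounded away from zero (Appendix A). Some variation in $m_0$ is necessary, since otherwise the baseline hazard cannot be separated from the frailty.

We use the metric of [1],

$$
d_H^2(\phi,\phi_0)=\mathbb E_Z\int\Big(\sqrt{d\mathbb P_{\phi,Z}}-\sqrt{d\mathbb P_{\phi_0,Z}}\Big)^2,
$$

where $\mathbb P_{\phi,z}$ is the law of $(T,\delta)$ given $Z=z$. We also put

$$
\|f\|^2=\frac1\tau\,\mathbb E\int_0^\tau f(t,Z)^2dt,\qquad\|f\|_\circ=\inf_{c\in\mathbb R}\|f-c\|.
$$

The second quantity is the natural loss for $h$ and $m$, because additive constants can be absorbed in the scale of $\omega$. Define

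$$
r_{\mathsf{PF}}=n^{-\frac{\alpha}{2\alpha+1}}+n^{-\frac{\beta}{2\beta+d}},\qquad r_{\mathsf{FN}}=n^{-\frac{\beta}{2\beta+d+1}},
$$

and write $r_n$ for the rate of the scheme in use. In the setting $\alpha=\beta$ of [1], $r_{\mathsf{PF}}\asymp n^{-\beta/(2\beta+d)}$.

The estimator $\hat\phi_n$ is any point of the sieve, with $\hat G\in\mathcal G$, at which $\mathcal L_n$ is within $r_n^2$ of its supremum. All estimators are taken to be measurable. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,d,\tau,M,K,M_1,t_1$ and the constants in the conditions assumed.

**Theorem 4.6 (Rate of convergence, both schemes).** Under Conditions 4.1–4.3,
$$
\mathbb E\,d_H^2(\hat\phi_n,\phi_0)\lesssim r_n^2 .
$$

Call a triple $(h,m,G)$ *admissible* if $h$ and $m$ are measurable and bounded by $M$, and $G$ satisfies Condition 4.3(a).

**Theorem 4.7 (Stability, PF scheme).** Let $\phi$ and $\phi_0$ be admissible triples, and assume Condition 4.4. There is an $s\in[1/\bar s,\bar s]$ such that
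$$
\|sm-m_0\|_\circ\lesssim d_H(\phi,\phi_0).
$$
If Condition 4.5 also holds, the same $s$ satisfies
$$
\|h+(s-1)\log H-h_0\|_\circ\lesssim d_H(\phi,\phi_0).
$$

**Theorem 4.8 (Recovery, unspecified frailty).** Let $\phi_0$ be admissible with $h_0\in\mathcal W^\alpha_M$, and assume Condition 4.4. For any admissible pilot $\hat\phi$ independent of the calibration sample, the estimates (2) satisfy
$$
\mathbb E\|\tilde m-m_0\|_\circ^2\lesssim\mathbb E\,d_H^2(\hat\phi,\phi_0)+n^{-\frac{2\alpha}{2\alpha+1}}.
$$
Under Condition 4.5 the same bound holds for $\mathbb E\|\tilde h-h_0\|_\circ^2$. In particular, under Conditions 4.1–4.3 these bounds are $O(r_{\mathsf{PF}}^2)$ when the data are split in half and the pilot is the likelihood estimator.

**Corollary 4.9 (Recovery, one-parameter frailty).** Let $\mathcal G=\{G_\theta:\theta\in\Theta\}$ with $\Theta$ a compact interval. Suppose that $g_\theta(x)$ is positive and smooth on $\Theta\times[0,B]$, that $g_\theta(0)=1$, and that $\partial_\theta g_\theta'(0)\neq0$ on $\Theta$. In the PF scheme, under Conditions 4.1–4.5, the uncalibrated estimator satisfies
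$$
\mathbb E\|\hat\nu_n-\nu_0\|^2+\mathbb E|\hat\theta_n-\theta_0|^2\lesssim r_{\mathsf{PF}}^2,
$$
with a constant that also depends on the family.

**Theorem 4.10 (Lower bounds).** Let $Z$ be uniform, $C\equiv\tau$, and $n$ large. Infima below are over all estimators, and suprema are over the balls of Condition 4.1.

(i) For any known $G_0$ satisfying Condition 4.3(a), $\inf\sup\mathbb E\,d_H^2\gtrsim r_n^2$ in both schemes. In the PF scheme,
$$
\inf\sup\mathbb E\|\check h-h_0\|_\circ^2\gtrsim n^{-\frac{2\alpha}{2\alpha+1}},\qquad\inf\sup\mathbb E\|\check m-m_0\|_\circ^2\gtrsim n^{-\frac{2\beta}{2\beta+d}}.
$$

(ii) If $G_0$ also ranges over $\mathcal G_\kappa$, then $\inf\sup\mathbb E\|\check m-m_0\|_\circ^2\gtrsim r_{\mathsf{PF}}^2$.

The PF bounds remain valid when the parameters are restricted by Condition 4.5, for any $c_1\le\min(M/4,1/M)$.

**Remark 4.11.** Theorems 4.8 and 4.10 show that $r_{\mathsf{PF}}$ is the exact minimax rate over $\mathcal G_\kappa$, both for $m$ alone and for the pair $(h,m)$. If $\alpha\ge\beta/d$, knowing the frailty distribution would not improve the rate for $m$. The proof of part (ii) shows that the term $n^{-\alpha/(2\alpha+1)}$ persists even if $m_0$ is known up to a scalar multiple. It uses two models at Hellinger distance $O(n^{-1/2})$, so it also shows that Theorem 4.7 is false with $s=1$.

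**Remark 4.12.** Theorem 4.8 assumes no smoothness of $m_0$ and no particular training method. Any Hellinger guarantee for an admissible pilot, for instance one that exploits low-dimensional structure, therefore gives an $L_2$ guarantee.

## 5 Discussion and conclusion

The NFM attains the minimax Hellinger rates without a parametric frailty assumption. In the PF scheme, one scalar correction turns it into a minimax estimator of the hazard components.

The results are theoretical and have several limits. The tuning depends on the smoothness indices and on the bounds $M$ and $K$, and we do not analyse the optimization algorithm. We have not determined the minimax rate for $h$ alone when $\alpha>\beta/d$. We also do not know whether the uncalibrated estimator is $L_2$-optimal over $\mathcal G_\kappa$.

## A Examples satisfying the conditions

**Fully connected networks.** Theorem 3.1 of [6] states the following. For $\mu>0$ and $D\ge1$ there are constants $A_0,C_0$ such that, for all $N\ge2$ and $L\ge1$, each function in $\mathcal W_1^\mu([0,1]^D)$ is uniformly within $C_0(N^2L^2\log N)^{-\mu/D}$ of a ReLU network of width $A_0N$ and depth $A_0L$ with parameters in $[-1,1]$.

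Choose $N^2L^2\log N\asymp n^{D/(2\mu+D)}$. Rescale the inputs to the unit cube, multiply the output by the resulting Hölder radius, and clip it to $[-M,M]$. This gives the approximation bound in Condition 4.2.

The class has $O(N^2L)$ parameters, and its output is $N^{O(L)}$-Lipschitz in them. A parameter grid therefore gives a $1/n$-net of log-cardinality $O(N^2L(L\log N+\log n))$. Since $\log n\lesssim L\log N$, this is $O(n^{D/(2\mu+D)})$.

We use [6] nowhere else. Condition 4.2 can also be met without it, by taking a minimal $n^{-\mu/(2\mu+D)}$-net of the Hölder ball and replacing each element by a nearby clipped network.

**One-parameter families.** The regularity condition of [1] bounds $\log g_\theta(x)$ and its two first partial derivatives on the compact set $\Theta\times[0,B]$. This gives Condition 4.3(a), and a grid in $\theta$ gives (b). The gamma, Box–Cox and IGG families have
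$$
g_\theta(x)=(1+\theta x)^{-1},\qquad (1+x)^{\theta-1},\qquad\Big(1+\frac{\theta x}{1-a}\Big)^{a-1},
$$
with $\theta\ge0$ and fixed $a\in[0,1)$. Here $g_\theta'(0)$ equals $-\theta$, $\theta-1$ and $-\theta$, so Corollary 4.9 applies to all three.

**The class $\mathcal G_\kappa$.** Put $L_j(x)=\mathbb E[\omega^je^{-\omega x}]$, so that $g=L_1/L_0$. On $[0,B]$,
$$
e^{-B/\kappa}\le L_0\le1,\qquad\kappa^{1+2B}\le L_1\le1/\kappa .
$$
The lower bound on $L_0$ is Jensen's inequality. For $x\le1$ we have $L_1(x)\ge\kappa$. For $x\ge1$, Jensen's inequality under the size-biased law gives $L_1(x)\ge L_1(0)\{L_1(1)/L_1(0)\}^x\ge\kappa^{1+2x}$. Moreover,
$$
\gamma'(\log x)=xg(x)-xL_2(x)/L_1(x),\qquad xL_2(x)\le\mathbb E\omega .
$$
This proves (a).

For (b), $L_0$ and $L_1$ are analytic and bounded by $1/\kappa$ on the right half-plane. On $[x,2x]$, expand them in powers of $2y/(3x)-1$, which has modulus at most $1/3$ for $y\in[x,2x]$. By Cauchy's estimate the coefficients are bounded by $1/\kappa$. Rounding the first $O(\log(1/\eta))$ coefficients to a grid of mesh $c\eta$, with $c$ small, determines $\log g$ within $\eta$ on $[x,2x]\cap[0,B]$. The interval $[\eta,B]$ is covered by $O(\log(1/\eta))$ such intervals. Hence there are $\exp\{O(\log^3(1/\eta))\}$ rounding patterns, and we keep one transform for each pattern that occurs.

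**Spread of the risk score.** Let $m_0$ be Lipschitz and nonconstant. Then the cube contains a cylinder of parallel segments, along each of which $m_0$ traverses a common nondegenerate interval. By the Lipschitz property, the preimage of a Borel subset $E$ of that interval has length at least a constant times $|E|$ on every segment. If $Z$ has a density bounded away from zero, Fubini's theorem gives Condition 4.5.

## B Proofs of theorems

### B.1 Preliminary

Call a pair $(\nu,G)$ admissible if $|\nu|\le2M$ and $G$ satisfies Condition 4.3(a). Then $|\log\lambda|\le2M+K$. We redefine $g(x)=g(B)$ for $x>B$, which does not change (1). Put $\Psi(y)=\log G(e^y)$. Since $G(x)/x\in[e^{-K},e^K]$,

$$
e^{-2K}\le\Psi'\le e^{2K},\qquad\log\Psi'(y)=y+\gamma(y)-\Psi(y).\tag{3}
$$

Thus $\Psi$ is a bi-Lipschitz bijection of $\mathbb R$, and $\log\Psi'$ is Lipschitz.

Write $\mathsf{Av}f(t)=t^{-1}\int_0^t|f|$. For bounded $f_1,f_2$, with a constant depending on the bound,

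$$
\Big|\log\int_0^te^{f_1}-\log\int_0^te^{f_2}\Big|\lesssim\mathsf{Av}(f_1-f_2)(t),\qquad\int_0^\tau(\mathsf{Av}f)^2\le4\int_0^\tau f^2.\tag{4}
$$

The first inequality holds because both integrals are of order $t$. The second is Hardy's inequality.

We write $\mathrm{KL}(\phi_0\Vert\phi)$ for the Kullback–Leibler divergence between the laws of one observation. When two parameters are compared, $f=\log\lambda-\log\lambda_0$ and $\epsilon(z)^2=\int_0^\tau f(t,z)^2dt$.

### B.2 Technical lemmas

**Lemma B.1 (Equivalent distances).** For admissible pairs $\phi$ and $\phi_0$:

(i) $d_H^2(\phi,\phi_0)\asymp\mathrm{KL}(\phi_0\Vert\phi)\lesssim\|f\|^2$. Under Condition 4.4 all three quantities are of the same order.

(ii) If $G=G_0$, then $\|f\|\asymp\|\nu-\nu_0\|$.

For two admissible triples, use the time variable $u=\log H_0(t)\in(-\infty,u_\tau]$, where $u_\tau=\log H_0(\tau)$. Define
$$
A(u)=\log H(t),\qquad\Phi=\Psi^{-1}\circ\Psi_0,\qquad R(u,z)=A(u)+m(z)-\Phi(u+m_0(z)).
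$$
By (3), $\Phi'\in[1/\bar s,\bar s]$. Also, $A$ is Lipschitz with $A'=e^{h-h_0}H_0/H\in[e^{-4M},e^{4M}]$ almost everywhere.

**Lemma B.2 (Additive residual).** For every $z$,
$$
\int_{-\infty}^{u_\tau}\{R(u,z)^2+(\partial_uR(u,z))^2\}\,e^u\,du\lesssim\epsilon(z)^2 .
$$

**Lemma B.3 (A window without roots).** Let $\Gamma\ge1$, $Q\ge2\Gamma$ and $b>0$. Let $P$ be a real polynomial of degree at most $k$ with $P(0)\ne0$. There are $x\in[bQ^{-4k},b]$ and $\Pi\ge|P(0)|$ such that:

- $P$ has constant sign on $[x/(Q\Gamma),\Gamma x]$;
- $|P|\ge(2\Gamma)^{-k}\Pi$ on $[x/\Gamma,\Gamma x]$;
- $|P|\le(2\Gamma)^k\Pi$ on $[0,\Gamma x]$.

In the next two lemmas, the assumptions of Theorem 4.8 hold and the pilot is fixed. Put $\sigma=\|\hat m\|_\circ$ and $\bar U(s,p)=\sup_{x\le b}|\mathbb EU(s,p,x)|$.

**Lemma B.4 (Mean of the rank statistic).** Let $s_*\in[1/\bar s,\bar s]$ and $\varepsilon_*=\|m_0-s_*\hat m\|_\circ+b^\alpha$. Then $\bar U(s_*,p_0)\lesssim b\sigma\varepsilon_*$. Moreover, for all $(s,p)\in[1/\bar s,\bar s]\times\mathcal P$,
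$$
b\sigma^2|s-s_*|\lesssim\bar U(s,p)+b\sigma\varepsilon_* .
$$

**Lemma B.5 (Fluctuation of the rank statistic).** The variable $\Xi=\sup_{s,p,\,x\le b}|U-\mathbb EU|$ satisfies $\mathbb E\,\Xi^2\lesssim\sigma^2b/n$.

### B.3 Proofs of the main results

**Proof of Theorem 4.6.** We apply the classical square-root likelihood ratio bound (see [14]) on a finite net.

*Step 1: discretization.* Let $\mathcal N$ be the product of the nets in Conditions 4.2 and 4.3(b), with $\eta=1/n$. After clipping if necessary, its elements are admissible, and $\log|\mathcal N|\lesssim nr_n^2$.

The argument of $g$ in (1) lies in $[te^{-2M},B]$. By (4) and Condition 4.3, each $\phi$ in the sieve therefore has a neighbour $\phi'\in\mathcal N$ with
$$
|\log\lambda_\phi-\log\lambda_{\phi'}|\lesssim n^{-1}+I(t\le e^{2M}/n).
$$
Lemma B.1 gives $d_H^2(\phi,\phi')\lesssim1/n$. Also,
$$
n|\mathcal L_n(\phi)-\mathcal L_n(\phi')|\lesssim1+\sum_i\delta_iI(T_i\le e^{2M}/n).\tag{5}
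$$
The right side does not depend on $\phi$. Its expectation is bounded because $\lambda_0$ is bounded.

*Step 2: the finite net.* For $\phi'\in\mathcal N$ put
$$
Y_{\phi'}=\tfrac n2\{\mathcal L_n(\phi')-\mathcal L_n(\phi_0)+d_H^2(\phi',\phi_0)\}.
$$
Since $\mathbb E\exp\{(l_{\phi'}-l_{\phi_0})/2\}=1-d_H^2(\phi',\phi_0)/2$, we have $\mathbb Ee^{Y_{\phi'}}\le1$. Jensen's inequality gives $\mathbb E\max_{\phi'}Y_{\phi'}\le\log|\mathcal N|$. Applying this to the neighbour of $\hat\phi_n$, and using (5) and the triangle inequality,
$$
\mathbb E\,d_H^2(\hat\phi_n,\phi_0)\lesssim r_n^2+\big(\mathbb E\{\mathcal L_n(\phi_0)-\mathcal L_n(\hat\phi_n)\}\big)_+ .
$$

*Step 3: approximation.* Let $\pi_n\phi_0$ consist of $G_0$ and the approximants from Condition 4.2. By the definition of $\hat\phi_n$ and Lemma B.1,
$$
\mathbb E\{\mathcal L_n(\phi_0)-\mathcal L_n(\hat\phi_n)\}\le r_n^2+\mathrm{KL}(\phi_0\Vert\pi_n\phi_0)\lesssim r_n^2.\qquad\blacksquare
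$$

**Proof of Theorem 4.7.** Put $\varepsilon=d_H(\phi,\phi_0)$. By Lemma B.1, $\mathbb E\,\epsilon(Z)^2\lesssim\varepsilon^2$.

*Step 1: increments of $\Phi$.* For a pair $(z,z')$ write
$$
\Delta=m(z)-m(z'),\qquad\Delta_0=m_0(z)-m_0(z'),\qquad\bar\epsilon=\epsilon(z)+\epsilon(z').
$$
With $x=u+m_0(z')$,
$$
R(u,z)-R(u,z')=\Delta-\{\Phi(x+\Delta_0)-\Phi(x)\}.
$$
Let $J=[u_\tau-3M-1,\,u_\tau-3M]$ and $\bar\Phi(y)=\int_{J+y}\Phi(x)\,dx$. If $|y|\le2M$ and $x\in J+y$, then $u\in[u_\tau-6M-1,u_\tau]$, where $e^u\gtrsim1$. Integrating over $x\in J+y$, Lemma B.2 and the Cauchy–Schwarz inequality give
$$
|\bar\Phi(y+\Delta_0)-\bar\Phi(y)-\Delta|\lesssim\bar\epsilon\qquad(|y|\le2M).\tag{6}
$$

*Step 2: the covariate function.* Let $\|\cdot\|_2$ be the norm of $L_2(\mathbb P_Z\otimes\mathbb P_Z)$. If $\|\Delta_0\|_2=0$, then (6) gives $\|\Delta\|_2\lesssim\varepsilon$, and $s=1$ works. Condition 4.5 cannot hold in this case.

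Otherwise there is a pair, with values $\Delta_0^*\ne0$ and $\bar\epsilon^*$, such that
$$
\bar\epsilon^*/|\Delta_0^*|\le\|\bar\epsilon\|_2/\|\Delta_0\|_2 .
$$
Indeed, the opposite strict inequality on all of $\{\Delta_0\ne0\}$ would integrate to a contradiction. Define
$$
a=\{\bar\Phi(\Delta_0^*)-\bar\Phi(0)\}/\Delta_0^*\in[1/\bar s,\bar s].
$$
Using (6) for this pair at $y$ and at $0$ gives $|\bar\Phi(y+\Delta_0^*)-\bar\Phi(y)-a\Delta_0^*|\lesssim\bar\epsilon^*$ for $|y|\le2M$.

For an arbitrary pair we have the identity
$$
\int_0^{\Delta_0^*}\{\bar\Phi(y+\Delta_0)-\bar\Phi(y)\}\,dy=\int_0^{\Delta_0}\{\bar\Phi(y+\Delta_0^*)-\bar\Phi(y)\}\,dy,
$$
as one sees by inserting an antiderivative of $\bar\Phi$. The left side is $\Delta_0^*\Delta+O(|\Delta_0^*|\bar\epsilon)$, and the right side is $a\Delta_0\Delta_0^*+O(|\Delta_0|\bar\epsilon^*)$. Hence
$$
|\Delta-a\Delta_0|\lesssim\bar\epsilon+|\Delta_0|\,\|\bar\epsilon\|_2/\|\Delta_0\|_2 .
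$$
It follows that $\sqrt2\,\|m-am_0\|_\circ=\|\Delta-a\Delta_0\|_2\lesssim\varepsilon$. This is the first claim, with $s=1/a$.

*Step 3: the slope of $A$.* Assume Condition 4.5 and put $\ell=c_1/4$. Averaging Lemma B.2 over $Z$ gives
$$
\int_{-\infty}^{u_\tau}\int_{v_0}^{v_0+4\ell}\{A'(u)-\Phi'(u+v)\}^2\,dv\;e^u\,du\lesssim\varepsilon^2 .
$$
For $j\ge0$ let $u_j=u_\tau-j\ell$ and $I_j=[u_{j+2},u_j]$. Let $a_j$ be the mean of $\Phi'$ over $[u_j+v_0,\,u_j+v_0+2\ell]$. For $u\in I_j$, this interval lies inside $u+[v_0,v_0+4\ell]$. By Jensen's inequality,
$$
\sum_je^{-j\ell}\int_{I_j}(A'-a_j)^2\lesssim\varepsilon^2 .
$$
Consecutive intervals $I_j$ overlap in length $\ell$, so $\sum_je^{-j\ell}(a_{j+1}-a_j)^2\lesssim\varepsilon^2$. Furthermore,
$$
e^{-j\ell/2}|a_j-a_0|\le\sum_{i<j}e^{-(j-i)\ell/2}\;e^{-i\ell/2}|a_{i+1}-a_i|.
$$
Young's convolution inequality gives $\sum_je^{-j\ell}(a_j-a_0)^2\lesssim\varepsilon^2$. This proves the first of the bounds
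$$
\int_{-\infty}^{u_\tau}(A'-a_0)^2e^u\,du\lesssim\varepsilon^2,\qquad\int_{-\infty}^{u_\tau-M}(\Phi'-a_0)^2e^x\,dx\lesssim\varepsilon^2.\tag{7}
$$
For the second, write $\Phi'(u+m_0(z))=A'(u)-\partial_uR(u,z)$, apply Lemma B.2, and average over $z$.

The number $a$ is an average of the values $\bar\Phi'(y)=\int_{J+y}\Phi'$ with $|y|\le2M$. The second bound therefore gives $|a-a_0|\lesssim\varepsilon$, so (7) also holds with $a$ in place of $a_0$.

*Step 4: the baseline hazard.* Let $F(u)=A(u)-A(u_\tau)-a(u-u_\tau)$. Then
$$
e^{u/2}|F(u)|\le\int_u^{u_\tau}e^{-(w-u)/2}\,e^{w/2}|A'(w)-a|\,dw .
$$
Young's inequality and (7) give $\int_{-\infty}^{u_\tau}F^2e^u\,du\lesssim\varepsilon^2$. The formula for $A'$ yields
$$
h+(s-1)\log H-h_0=\log A'+sA-u=\log(A'/a)+sF+\text{const}.
$$
Since $|\log(A'/a)|\lesssim|A'-a|$ and $dt\asymp e^udu$, the second claim follows. $\blacksquare$

**Proof of Theorem 4.8.** Condition on the pilot. Let $\varepsilon=d_H(\hat\phi,\phi_0)$, and let $s_*$ be given by Theorem 4.7, so that $\varepsilon_*\lesssim\varepsilon+b^\alpha$. By minimality, $\bar U(\hat s,\hat p)\le\bar U(s_*,p_0)+2\Xi$. Lemma B.4 then gives
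$$
b\sigma^2|\hat s-s_*|\lesssim b\sigma\varepsilon_*+\Xi .
$$
By Lemma B.5,
$$
\mathbb E\,\sigma^2(\hat s-s_*)^2\lesssim\varepsilon^2+b^{2\alpha}+\frac1{nb}\lesssim\varepsilon^2+n^{-\frac{2\alpha}{2\alpha+1}},\tag{8}
$$
and this is trivial if $\sigma=0$. The first claim follows because $\|\tilde m-m_0\|_\circ\lesssim\sigma|\hat s-s_*|+\varepsilon$.

Under Condition 4.5 we have $1\lesssim\|m_0\|_\circ\lesssim\sigma+\varepsilon$. As $|\hat s-s_*|\le\bar s$, this gives $|\hat s-s_*|\lesssim\sigma|\hat s-s_*|+\varepsilon$. Also $\|\log\hat H\|\lesssim1$, because $|\log\hat H(t)-\log t|\le M$. By Theorem 4.7,
$$
\|\tilde h-h_0\|_\circ\lesssim|\hat s-s_*|+\varepsilon\lesssim\sigma|\hat s-s_*|+\varepsilon .
$$
Apply (8) and integrate over the pilot. The last assertion follows from Theorem 4.6. $\blacksquare$

**Proof of Corollary 4.9.** Let $\phi=(h,m,G_\theta)$ be admissible, and put $\varepsilon=d_H(\phi,\phi_0)$ and $\chi=G_\theta^{-1}\circ G_{\theta_0}$. The function
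$$
F(x)=\Phi'(\log x)=x\chi'(x)/\chi(x)
$$
is smooth in $(\theta,\theta_0,x)\in\Theta^2\times[0,x_1]$ for small $x_1\le\tau e^{-2M}$. It equals $1$ when $\theta=\theta_0$, so $|F''|\lesssim|\theta-\theta_0|$. Taylor expansion gives
$$
F(x)=1+\tfrac12\{g_{\theta_0}'(0)-g_\theta'(0)\}\,x+O(|\theta-\theta_0|x^2).
$$
The coefficient of $x$ has modulus $\gtrsim|\theta-\theta_0|$. For a small fixed $x_1$, the $L_2[0,x_1]$ distance of $F$ from the constants is therefore $\gtrsim|\theta-\theta_0|$. By (7), this distance is $\lesssim\varepsilon$.

Thus $|\theta-\theta_0|\lesssim\varepsilon$, and replacing $\theta$ by $\theta_0$ changes $\log\lambda$ by $O(\varepsilon)$ uniformly. Lemma B.1 now gives $\|\nu-\nu_0\|\lesssim\varepsilon$. Take $\phi=\hat\phi_n$ and apply Theorem 4.6. $\blacksquare$

**Proof of Theorem 4.10.** Let $m_*(z)=Mz_1/4$, which lies in $\mathcal W^\beta_{M/2}$.

*Step 1: known transform.* Consider a component with smoothness $\mu$ and $D$ arguments, and put $w=n^{-1/(2\mu+D)}$. Fix a nonzero smooth compactly supported $\varphi$ with integral zero. Place $\asymp w^{-D}$ disjoint bumps $cw^\mu\varphi((\cdot-x_j)/w)$ in the domain. For small $c$, every sum of distinct bumps lies in $\mathcal W^\mu_{M/2}$.

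The Varshamov–Gilbert bound [15, Lemma 2.9] gives at least $\exp(c'w^{-D})$ such sums with pairwise distances $\asymp cw^\mu$, in both $\|\cdot\|$ and $\|\cdot\|_\circ$. We use them in three ways:

- as $\nu$ in the FN scheme;
- as $h$, with $m=m_*$;
- as $m-m_*$, with $h=0$ and all bumps supported in $\{z_1>0\}$.

By Lemma B.1, the Hellinger distances are $\asymp cw^\mu$, and the $n$-sample divergences are $\lesssim nc^2w^{2\mu}=c^2w^{-D}$. For small $c$, Fano's inequality proves (i).

*Step 2: unknown transform.* It remains to obtain the term $n^{-\alpha/(2\alpha+1)}$ for $m$. We mimic a power transformation with Hougaard's tilted stable laws [16]. A related difficulty underlies the lower bounds for Weibull mixtures in [17].

Put $w=n^{-1/(2\alpha+1)}$, $\eta=cw^\alpha$, $a=1-\eta$ and $x_0=w^{1/a}$. Compare the Cox model $h_0=0$, $m_0=m_*$, $G_0(x)=x$ with
$$
H_1(t)=(t+w)^{1/a}-x_0,\qquad m_1=m_*/a,\qquad G_1(x)=(x+x_0)^a-x_0^a .
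$$
The function $e^{-G_1}$ is the Laplace transform of a positive $a$-stable law tilted by $e^{-x_0\omega}$. As $n\to\infty$,
$$
\mathbb E\omega=aw^{-\eta/a}\to1,\qquad\mathbb E[\omega e^{-\omega}]=g_1(1)e^{-G_1(1)}\to e^{-1}.
$$
Hence $G_0,G_1\in\mathcal G_\kappa$ for large $n$. Also $m_1\in\mathcal W_M^\beta$ once $a\ge1/2$.

Next, $h_1(t)=-\log a+(\eta/a)\log(t+w)$ tends to zero uniformly. Its derivatives of orders $1\le j\le k$ are $O(cw^{\alpha-j})$. For $t<t'$,
$$
|h_1^{(k)}(t')-h_1^{(k)}(t)|\lesssim\eta\int_t^{t'}(y+w)^{-k-1}dy\le c\int_t^{t'}y^{\alpha-k-1}dy\lesssim c\,(t'-t)^{\alpha-k}.
$$
So $h_1\in\mathcal W_M^\alpha$ for small $c$.

Substitution in (1) gives
$$
\frac{\lambda_1(t|z)}{\lambda_0(t|z)}=\Big(\frac{H_1(t)+x_0}{H_1(t)+e^{-m_1(z)}x_0}\Big)^{\eta},\qquad\text{so}\qquad|f|\lesssim\frac{\eta x_0}{H_1(t)+x_0}\le\frac{\eta w}{t+w}.
$$
By Lemma B.1, the $n$-sample divergence is $\lesssim n\eta^2w=c^2$, whereas $\|m_1-m_0\|_\circ\asymp\eta$. Le Cam's two-point bound [15, Theorem 2.2] gives a risk $\gtrsim n^{-2\alpha/(2\alpha+1)}$. Together with Step 1, this proves (ii).

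In every PF alternative, the half-cube $\{z_1<0\}$ contributes density at least $1/M$ to the law of $m(Z)$ on $[-M/4,0]$. Thus Condition 4.5 holds as claimed. $\blacksquare$

### B.4 Proofs of technical lemmas

**Proof of Lemma B.1.** The log-likelihood ratio $F=l_\phi-l_{\phi_0}$ is uniformly bounded, and $\mathbb Ee^F=1$. Hence
$$
\mathrm{KL}(\phi_0\Vert\phi)=\mathbb E(e^F-1-F)\asymp\mathbb E(e^{F/2}-1)^2=d_H^2(\phi,\phi_0).
$$
Conditional independence of $\tilde T$ and $C$ gives
$$
\mathbb P(\delta=1,\,T\in dt\mid Z)=\mathbb P(T\ge t\mid Z)\,\lambda_0(t|Z)\,dt.\tag{9}
$$
Therefore
$$
\mathrm{KL}(\phi_0\Vert\phi)=\mathbb E\int_0^\tau\mathbb P(T\ge t\mid Z)\,\lambda_0\,(e^f-1-f)\,dt\asymp\mathbb E\int_0^\tau\mathbb P(C\ge t\mid Z)\,f^2\,dt,
$$
which proves (i).

For (ii), note that
$$
\log\lambda=\nu+\gamma\Big(\log\int_0^te^\nu\Big),\qquad\nu=\log\lambda-\gamma\circ\Psi^{-1}\Big(\log\int_0^t\lambda\Big).
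$$
Both $\gamma$ and $\gamma\circ\Psi^{-1}$ are Lipschitz, so (4) gives the two inequalities. $\blacksquare$

**Proof of Lemma B.2.** We have $\log\Lambda=\Psi(A+m)$ and $\log\Lambda_0=\Psi(\Phi(u+m_0))$. By (3) and (4),
$$
|R|\asymp|\log\Lambda-\log\Lambda_0|\lesssim\mathsf{Av}f .
$$
Differentiate the two identities in $u$, take logarithms and subtract. Almost everywhere,
$$
\log A'(u)-\log\Phi'(u+m_0)=f-\log\frac{\Lambda}{\Lambda_0}-\log\frac{\Psi'(A+m)}{\Psi'(\Phi(u+m_0))}.
$$
The last term is $O(|R|)$ because $\log\Psi'$ is Lipschitz. Since $A'$ and $\Phi'$ are bounded, $|\partial_uR|\lesssim|f|+\mathsf{Av}f$. Now use $e^udu\asymp dt$ and Hardy's inequality. $\blacksquare$

**Proof of Lemma B.3.** Let $x_j=bQ^{-4j}$ for $0\le j\le k$. The $k+1$ intervals $(x_jQ^{-2},x_jQ^2)$ are disjoint, so one of them contains the modulus of no complex root of $P$. Let $x$ be the corresponding $x_j$. That interval contains $[x/(Q\Gamma),\Gamma x]$, which proves the claim about the sign.

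Write $P(y)=P(0)\prod_i(1-y/\zeta_i)$ and set
$$
\Pi=|P(0)|\prod_{|\zeta_i|\le xQ^{-2}}\frac{x}{|\zeta_i|}\ \ge|P(0)| .
$$
Let $0\le y\le\Gamma x$. A root with $|\zeta_i|\ge xQ^2$ contributes a factor in $[1/2,3/2]$ to $|P(y)|/\Pi$. A root with $|\zeta_i|\le xQ^{-2}$ contributes $|y-\zeta_i|/x$. This is at most $2\Gamma$, and it is at least $1/(2\Gamma)$ if $y\ge x/\Gamma$. Multiplying the factors proves both bounds. $\blacksquare$

**Proof of Lemma B.4.**

*Step 1: an exact formula.* Let $q=p^{-1}$ on $[0,t_1/2]$. For $y\le b$ define
$$
\tilde\Lambda(y|z)=\Lambda_0\big(q(ye^{-s\hat m(z)})\,\big|\,z\big).
$$
If $T_i\ge t_1$, then $X_i\ge t_1/(2\Gamma)>b$, so the truncation at $t_1$ has no effect below level $b$.

For $x\le b$ put $W=X_1\wedge X_2\wedge x$. By (9) and a change of time variable,
$$
\mathbb P(\delta_1=1,\,X_1\le X_2\wedge x\mid Z_1,Z_2)=\int_0^x\mathbb P(X_1\wedge X_2\ge y\mid Z_1,Z_2)\,\tilde\Lambda(dy|Z_1).
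$$
The right side equals $\mathbb E[\tilde\Lambda(W|Z_1)\mid Z_1,Z_2]$. Exchanging the two subjects gives
$$
2\,\mathbb EU(s,p,x)=\mathbb E\big[(V_1-V_2)\{\tilde\Lambda(W|Z_1)-\tilde\Lambda(W|Z_2)\}\big].\tag{10}
$$

*Step 2: expansion near zero.* The function $p_0(q(y))/y=\int_0^1(p_0\circ q)'(vy)\,dv$ takes values in $[1/4,4]$. Its derivatives up to order $k+1$ are bounded uniformly over $p,p_0\in\mathcal P$. Let $\rho_p$ be the Taylor polynomial of degree $k$ of its logarithm at zero. Note that $\rho_{p_0}=0$.

Since $e^{-h_0(0)}H_0(t)=p_0(t)+O(t^{\alpha+1})$ and $k+1\ge\alpha$, we can write $\tilde\Lambda(y|z)=G_0(ye^{\xi(y,z)})$, where $\xi$ is uniformly bounded and
$$
\xi(y,z)=h_0(0)+(s_*-s)\hat m(z)+\rho_p(ye^{-s\hat m(z)})+(m_0-s_*\hat m)(z)+O(b^\alpha).
$$
Because $g_0$ is bounded above and away from zero,
$$
\tilde\Lambda(W|Z_1)-\tilde\Lambda(W|Z_2)=\vartheta\,W\{\xi(W,Z_1)-\xi(W,Z_2)\}
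$$
for a random variable $\vartheta\in[1/C_1,C_1]$, where $C_1$ is a constant. No derivative of $g_0$ is used here.

Define the polynomial
$$
P(y)=s_*-s-s\,y\,\rho_p'(y),
$$
which has degree at most $k$ and satisfies $P(0)=s_*-s$. The derivative of $v\mapsto(s_*-s)v+\rho_p(We^{-sv})$ is $P(We^{-sv})$. Let $\bar P$ be its mean over $v$ between $V_1$ and $V_2$. From (10) and the Cauchy–Schwarz inequality,
$$
2\,\mathbb EU(s,p,x)=\mathbb E\big[(V_1-V_2)^2\,\vartheta\,W\bar P\,\big]+O(b\sigma\varepsilon_*).\tag{11}
$$
At $(s_*,p_0)$ the polynomial $P$ vanishes identically, which proves the first claim.

*Step 3: separation.* Let $s\ne s_*$. Take $x$ and $\Pi$ from Lemma B.3, with $Q$ to be chosen. After changing the sign of (11) if necessary, $P>0$ on $[x/(Q\Gamma),\Gamma x]$. Since $e^{-sv}\in[1/\Gamma,\Gamma]$ for $|v|\le M$, we have:

- $W\bar P\ge x(2\Gamma)^{-k}\Pi$ if $W=x$;
- $W\bar P\ge0$ if $x/Q\le W<x$;
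- $W\bar P\ge-(x/Q)(2\Gamma)^k\Pi$ if $W<x/Q$.

The event $W=x$ occurs whenever $T_1,T_2\ge t_1$. By Condition 4.4 and the boundedness of $\lambda_0$, its probability given $(Z_1,Z_2)$ is at least a constant $c_2>0$. The expectation on the right of (11) is therefore at least
$$
2\sigma^2x\,\Pi\,\Big\{\frac{c_2}{C_1(2\Gamma)^k}-\frac{C_1(2\Gamma)^k}{Q}\Big\}.
$$
Neither $c_2$ nor $C_1$ depends on $Q$. Fix $Q\ge2\Gamma$ so that the second term in braces is at most half the first. Since $x\ge bQ^{-4k}$ and $\Pi\ge|s-s_*|$, the displayed quantity is $\gtrsim b\sigma^2|s-s_*|$. The second claim now follows from (11). $\blacksquare$

**Proof of Lemma B.5.** If $X_1\le b$, then $T_1\le2\Gamma b$. The kernel of $U$ is thus $F\cdot I(X_1\le X_2\wedge x)$, where
$$
F=(V_1-V_2)\,\delta_1\,I(T_1\le2\Gamma b).
$$
By (9), $\mathbb EF^2\lesssim\sigma^2b$. We use two standard facts.

1. A class of indicators computed from a bounded number of real parameters, by a bounded number of arithmetic operations, exponentials and comparisons, has bounded VC dimension [18, Theorem 8.14].
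2. If a class of sets $E$ has bounded VC dimension, the empirical measure $\mathbb P_N$ of $N$ independent observations satisfies $\mathbb E\sup_E|(\mathbb P_N-\mathbb P)(FI_E)|^2\lesssim\mathbb EF^2/N$ [19, Theorems 2.6.4 and 2.14.1].

The first fact applies to $I(X_1\le X_2\wedge x)$ as a function of $(T_1,V_1,T_2,V_2)$, with the $k+2$ parameters $(s,p,x)$. Its VC dimension is bounded in terms of $k$ alone.

By Hoeffding's representation, $U$ is the average, over permutations of the sample, of empirical means over $\lfloor n/2\rfloor$ disjoint pairs. Jensen's inequality and the second fact give $\mathbb E\,\Xi^2\lesssim\sigma^2b/n$. $\blacksquare$
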